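# How Large Can the Scale of the Spectral Student Prior Be in Matrix Completion?

Claude

*Autonomous unpublished manuscript*

## Abstract

The spectral scaled Student prior has a single parameter, its scale $\tau$. Existing guarantees for matrix completion need $\tau$ to be polynomially small, yet the method is run with $\tau=1$. We determine the price of a large scale for the fractional posterior, with Gaussian noise and entrywise clipped draws. With $n$ observations, the price is $v=\tau^{4/3}n^{-1/3}$, which involves neither the dimensions nor the rank. We prove an oracle inequality with this remainder under every sampling distribution, together with a matching lower bound. Under uniform sampling of an $m\times p$ matrix with $n\asymp mp$, a posterior draw still pays $v$, but the posterior mean pays only $v^2$, and this is again sharp. In particular, at $\tau=1$ the posterior mean is minimax-optimal up to a logarithm, although the posterior itself can converge polynomially more slowly.

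## 1. Introduction

Recommender systems and image inpainting both require a large matrix to be estimated from a few noisy entries. When the matrix has low rank, penalized least squares is well understood (Candès and Plan, 2010; Koltchinskii et al., 2011; Klopp, 2014). The benchmark error for an $m\times p$ matrix of rank $r$ and $n$ observations is $r(m+p)/n$.

Bayesian procedures traditionally place a prior on two factor matrices (Salakhutdinov and Mnih, 2008). They reach the benchmark up to a logarithm (Mai and Alquier, 2015; Alquier and Ridgway, 2020). Mai (2021) uses instead the spectral scaled Student prior of Yang et al. (2018) and Dalalyan (2020), which suits Langevin sampling.

However, the theory and the experiments in Mai (2021) concern very different priors. The proof produces a remainder $mp\tau^2$ and therefore takes $\tau^2=r(m+p)/(mpn)$. The simulations take $\tau=1$. Keeping the sampling weights in one step of that proof reduces the remainder to $\tau^2$, which still gives no consistency at $\tau=1$. This leads to our question: *what does a large scale really cost?*

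In this paper we show that the answer differs for the posterior and for its mean. A posterior draw pays $v=\tau^{4/3}n^{-1/3}$. The mean pays as much under the least favourable sampling distribution, but at most $v^2$ under uniform sampling with $n\le mp$. The last fact cannot be proved by bounding the error of a draw and applying Jensen's inequality, which is the usual PAC-Bayesian route. We obtain it by showing that the errors of two independent posterior draws are nearly orthogonal.

## 2. Bayesian matrix completion

### 2.1 Model

Let $M^*\in\mathbb R^{m\times p}$, with $m\le p$. As in Mai and Alquier (2015), we observe
$$Y_i=M^*_{X_i}+\mathcal E_i,\qquad i=1,\dots,n,$$
where the positions $X_i$ are drawn independently from an unknown distribution $\Pi$. Write $\langle A,A'\rangle=\sum_{ij}\Pi_{ij}A_{ij}A'_{ij}$ and $\|A\|_\Pi^2=\langle A,A\rangle$. The fractional posterior is
$$\hat\rho(dM)\propto\exp\Big(-\frac\alpha2\sum_{i=1}^n(Y_i-M_{X_i})^2\Big)\pi(dM),\qquad 0<\alpha\le\frac12 .$$
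This range of $\alpha$ contains the temperatures allowed in Theorem 1 of Mai (2021), where $\lambda=\alpha n/2$.

Let $L$ be a known bound on the entries of $M^*$, and let $[M]$ denote $M$ with each entry clipped to $[-2L,2L]$. We study $\hat M=\int[M]\,\hat\rho(dM)$ and the two errors
$$\mathrm{Err}_{\rm draw}=\int\|[M]-M^*\|_\Pi^2\,\hat\rho(dM),\qquad \mathrm{Err}_{\rm mean}=\|\hat M-M^*\|_\Pi^2 .$$
By Jensen's inequality, $\mathrm{Err}_{\rm mean}\le\mathrm{Err}_{\rm draw}$. Clipping affects only the output of a sampler. It replaces the bounded prior support used by Mai and Alquier (2015).

### 2.2 The spectral scaled Student prior and its effective rank

The prior is
$$\pi(M)\propto\det(\tau^2I_m+MM^\top)^{-(m+p+2)/2}.$$
It is a Gaussian mixture (Yang et al., 2018). Let $\Xi$ be an $m\times m$ standard Wishart matrix with $m+2$ degrees of freedom. Then $M\sim\pi$ can be generated by
$$\Sigma=\tau^2\,\Xi^{-1},\qquad \text{columns of }M\text{ i.i.d. }\mathcal N(0,\Sigma)\text{ given }\Sigma.\tag{1}$$

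Our results are expressed through
$$k=(n\tau^2)^{1/3},\qquad v=\frac{\tau^2}{k}=\frac{k^2}{n}=\tau^{4/3}n^{-1/3},\qquad K_r=r(m+p+2)\log\Big(1+\frac{L\sqrt{mp}}{\tau}\Big).$$

The following heuristic explains $k$. The $j$-th largest eigenvalue of $\Sigma/m$ is of order $\tau^2/j^2$. Flattening the first $j$ eigenvalues lowers the variance of an entry to $\tau^2/j$, at an entropy cost of only $j^2$. The total cost $j^2+n\tau^2/j$ is smallest at $j\asymp k$.

### 2.3 Theoretical guarantees

**Assumption 1.** $\|M^*\|_\infty\le L$.

**Assumption 2.** The $\mathcal E_i$ are i.i.d. $\mathcal N(0,1)$ and independent of the $X_i$.

For noise variance $\sigma^2$, measure $\tau$, $L$ and the data in units of $\sigma$. Both assumptions hold throughout. The letters $c,C$ denote positive constants that depend only on $\alpha$ and $L$, and $\varepsilon\in(0,1)$ is arbitrary.

**Theorem 1.** *Let $\Pi$ and $\tau>0$ be arbitrary. Let $\bar M$ have rank at most $r$ and $\|\bar M\|_\infty\le L$. With probability at least $1-\varepsilon$,*
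$$\mathrm{Err}_{\rm draw}\le\frac{1+\alpha}{1-\alpha}\,e^{7\alpha L^2}\,\|\bar M-M^*\|_\Pi^2+C\Big(\frac{K_r+\log(2/\varepsilon)}{n}+v\Big).$$

The leading constant tends to 1 as $\alpha\to0$. The remainder $v$ improves on $\tau^2$ by the factor $k$. Our main result is that averaging essentially squares this remainder.

**Theorem 2.** *Let $\operatorname{rank}M^*\le r$ and $k\le m$. For an arbitrary $\Pi$, put*
$$\mu=\max_{ij}|mp\,\Pi_{ij}-1|,\qquad B=(1+\mu)^2\Big(1+\frac n{mp}\Big).$$
*With probability at least $1-\varepsilon$,*
$$\mathrm{Err}_{\rm mean}\le C\Big(\frac{K_r+\log(2/\varepsilon)}{n}+Bv^2+\frac{\mu^2\tau^2}{m}\Big).$$

Under uniform sampling $\mu=0$, so the scale contributes only $v^2$ when $n\le mp$. The next theorem shows that neither $v$ nor $v^2$ can be improved.

**Theorem 3.** *There is $c>0$ such that the following holds whenever $\operatorname{rank}M^*\le r$, $K_r\le k^2$, $1\le k\le cm$ and $v\le c$.*

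*(a) Under uniform sampling,*
$$\mathbb E\,\mathrm{Err}_{\rm draw}\ge cv,\qquad \mathbb E\,\mathrm{Err}_{\rm mean}\ge c\,\frac{n}{mp}\,v^2 .$$

*(b) Under uniform sampling from a suitable square block, of side of order $k$, we have $\mathbb E\,\mathrm{Err}_{\rm mean}\ge cv$.*

The condition $K_r\le k^2$ says that $v$ is the dominant term in Theorem 1. It always holds for $M^*=0$, with $r=0$. When it holds, the lower bounds apply to every bounded $M^*$ of rank at most $r$. Special cases and all proofs are in the Appendix.

## 3. Consequences for numerical studies

The simulations of Mai (2021) use a small rank and observe a fixed fraction of the entries. The corresponding regime here is uniform sampling with $m=p$, $n\asymp m^2$ and fixed $r\ge1$, where the benchmark is $1/m$. For $n^{-1/2}\le\tau\le c\sqrt m$, the results compare as follows.

| | Term due to the scale | At $\tau=1$ | Largest $\tau$ giving the benchmark, up to logarithms |
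|---|---|---|---|
| Proof in Mai (2021) | $m^2\tau^2$ | $m^2$ | $m^{-3/2}$ |
| Same proof, weights kept | $\tau^2$ | $1$ | $m^{-1/2}$ |
| Posterior draw (sharp) | $\tau^{4/3}m^{-2/3}$ | $m^{-2/3}$ | $m^{-1/4}$ |
| Posterior mean (sharp) | $\tau^{8/3}m^{-4/3}$ | $m^{-4/3}$ | $m^{1/8}$ |

The value $\tau=1$ lies strictly between the last two thresholds. There the mean has error $O(\log m/m)$, while a draw has error of order $m^{-2/3}$. The posterior spread therefore overstates the error of $\hat M$ by a polynomial factor.

This also affects Monte Carlo averaging. The average of $T$ independent clipped draws has conditional expected error $\mathrm{Err}_{\rm mean}+(\mathrm{Err}_{\rm draw}-\mathrm{Err}_{\rm mean})/T$. At $\tau=1$, reaching $\log m/m$ thus requires $T\gtrsim m^{1/3}/\log m$, even with a perfect sampler.

These are asymptotic statements, and we report no new simulations. At $m=p=100$, the quantities $k^2$ and $r(m+p)$ are still comparable.

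## 4. Conclusion

The spectral Student prior tolerates a much larger scale than earlier bounds suggest. When $n\le mp$ and no entry is sampled much more often than average, one may set $\tau$ equal to the noise level. The posterior mean then has the optimal rate up to a logarithm, at every rank.

We have not treated the unclipped mean, the range $\alpha>1/2$, or the logarithm in $K_r$. Our two bounds for the mean differ by the factor $n/(mp)$ when $n\ll mp$, and we do not claim that the term $\mu^2\tau^2/m$ is sharp.

## A. Appendix

### A.1 Brief review of further related works

The analyses of this prior that we know compare the posterior with a translate of the prior. This leaves a remainder of at least $\tau^2$ per entry. See Dalalyan (2020, Theorem 6) for denoising, and Mai (2024), where $\tau=1/n$, for binary observations. Lemma 1 below is the pointwise form of Dalalyan's Lemma 2, and we claim no novelty for it. Given Lemma 2, the proof of Theorem 1 is the standard argument for fractional posteriors (Bhattacharya et al., 2019).

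A posterior can be suboptimal while a point estimator derived from it is optimal. Castillo and Mismer (2018) show this for sparse sequences with Laplace slabs. We know of no such result for low-rank priors.

Several tools are borrowed. Tilting the prior is in the spirit of the localization of Catoni (2007). Lemma 3 is a second-moment and concentration argument due to Talagrand (2003); see also Carmona and Hu (2002). The exponent $2/3$ in $k^2=(n\tau^2)^{2/3}$ also appears in the Laplace transform of the trace of an inverse complex Wishart matrix (Chen and Chen, 2015). We do not use that asymptotic result.

### A.2 Theoretical results in special cases

For a well-spread design, the scale acts like an additional rank $\tau^2$.

**Corollary 1.** *Let $\operatorname{rank}M^*\le r$, $n\le mp$ and $\max_{ij}\Pi_{ij}\le\kappa/(mp)$. For every $\tau>0$, with probability at least $1-\varepsilon$,*
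$$\mathrm{Err}_{\rm mean}\le C\,\frac{K_r+\kappa^2\tau^2p+\log(2/\varepsilon)}{n}.$$

*Proof.* We have $\mu\le\kappa$, $B\le8\kappa^2$ and $1/m\le p/n$. If $k\le m$, use Theorem 2 and $v^2=\tau^2k/n\le\tau^2p/n$. If $k>m$, use Theorem 1 and $v\le\tau^2/m$. ∎

**Corollary 2.** *Let $1\le k\le cm$, $v\le c$, $1\le r\le m$ and $rp\le n$. Taking suprema over all $\Pi$ and all $M^*$ of rank at most $r$ satisfying Assumption 1,*
$$c\Big(\frac{rp}n+v\Big)\le\sup\mathbb E\,\mathrm{Err}_{\rm mean}\le\sup\mathbb E\,\mathrm{Err}_{\rm draw}\le C\Big(\frac{K_r}n+v\Big).$$

*Proof.* For the upper bound, integrate Theorem 1. For the lower bound, combine Theorem 3(b) at $M^*=0$ with the minimax lower bound $c\,rp/n$ for uniform sampling (Koltchinskii et al., 2011). ∎

### A.3 Proofs

We write $\mathbb E$ for expectation over the data, $\nu[f]$ for $\int f\,d\nu$, and $\Pi f(D)=\sum_{ij}\Pi_{ij}f(D_{ij})$. Put
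$$c_0=\frac{\alpha(1-\alpha)}2,\qquad g(t)=1-e^{-c_0t^2},\qquad \ell(D)=\exp\Big(\alpha\sum_i\mathcal E_iD_{X_i}-\frac\alpha2\sum_iD_{X_i}^2\Big),\qquad Z=\pi[\ell].$$
Then
$$\mathbb E\,\ell(D)=(1-\Pi g(D))^n\le e^{-n\Pi g(D)}.\tag{2}$$

Let $\rho$ be the posterior law of $D=M-M^*$. Its density is proportional to $\ell(D)\pi(M^*+D)$. Put $\psi(D)=[M^*+D]-M^*$. In each entry, $\psi$ is nondecreasing, 1-Lipschitz, bounded by $3L$, and equal to the identity on $[-L,L]$.

We use the following standard concentration facts (Ledoux, 2001; Meckes, 2019, Chapter 5). Let $f$ be $a$-Lipschitz for the Frobenius norm. If its argument is a standard Gaussian matrix, then $f-Ef$ is sub-Gaussian with variance proxy $\varsigma^2=a^2$. If its argument is Haar distributed on $SO(m)$, the same holds with $\varsigma^2=Ca^2/m$, for an absolute $C$. In both cases,
$$Ee^{tf^2}\le2\exp(2t\,Ef^2)\qquad\text{for }0\le t\le1/(8\varsigma^2).\tag{3}$$

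**Lemma 1.** *If $\operatorname{rank}\bar M\le r$ and $\|\bar M\|_\infty\le L$, then $e^{-K_r}\le\pi(\bar M+D)/\pi(D)\le e^{K_r}$ for all $D$.*

*Proof.* Let $A=(\tau I_m,\,D)$ and $A'=(\tau I_m,\,\bar M+D)$. The matrix $(AA^\top)^{-1/2}A'$ is the sum of a matrix of operator norm 1 and a matrix of rank at most $r$ and operator norm at most $L\sqrt{mp}/\tau$. By Weyl's inequalities, at most $r$ of its singular values exceed 1. Hence
$$\det(A'A'^\top)\le(1+L\sqrt{mp}/\tau)^{2r}\det(AA^\top).$$
Exchanging $A$ and $A'$ gives the other inequality. ∎

If $\operatorname{rank}M^*\le r$, Lemma 1 removes the signal from the problem:
$$\frac{d\rho}{d\pi}\le e^{2K_r}\,\frac{\ell}{Z}.\tag{4}$$

**Lemma 2.** *There is a law for $\Sigma$ with $E\Sigma\preceq6vI_m$ whose Kullback–Leibler divergence from the law in (1) is at most $3k^2/2$.*

*Proof.* By Bartlett's decomposition, $\Xi=TT^\top$, where $T$ is lower triangular with independent entries. The entries below the diagonal are standard normal. The squared diagonal entries have laws $\chi^2_{j+2}$ for $j=m,\dots,1$.

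Let $T_i$ be the leading $i\times i$ block, with last row $(z^\top,T_{ii})$. Block inversion gives
$$\|T_i^{-1}\|_F^2=\|T_{i-1}^{-1}\|_F^2+\big(1+\|z^\top T_{i-1}^{-1}\|^2\big)/T_{ii}^2 .$$
Thus, for any independent diagonal entries, $1+E\operatorname{tr}\Xi^{-1}=\prod_i(1+ET_{ii}^{-2})$.

Let $j_0=\min(\lfloor k\rfloor,m)$. For each $j\le j_0$, multiply the $\chi^2_{j+2}$ variable by $k/j$. The mean of its inverse changes from $1/j$ to $1/k$. The total divergence is
$$\sum_{j\le j_0}\frac{j+2}2\Big(\frac kj-1-\log\frac kj\Big)\le\frac32k^2 .$$
Under the new law,
$$E\operatorname{tr}\Xi^{-1}=(1+1/k)^{j_0}\,\frac{m+1}{j_0+1}-1\le\frac{6m}k.$$
For $k\le m$ the inequality follows from $j_0+1>k$, and for $k>m$ from $e^{m/k}-1\le2m/k$. Finally, conjugate $\Xi$ by an independent Haar rotation. This makes $E\Sigma$ a multiple of $I_m$, and by convexity it does not increase the divergence. ∎

Generate a matrix $D$ from this law as in (1). Its entries are centred, with variance at most $6v$. Since $3\alpha nv\le3k^2/2$, the Donsker–Varadhan inequality gives, for all data and every matrix $\Delta$,
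$$\int\ell(\Delta+D)\,\pi(dD)\ge\ell(\Delta)\,e^{-3k^2}.\quad\text{In particular, } Z\ge e^{-3k^2}.\tag{5}$$

#### Proof of Theorem 1

Let $\Delta=\bar M-M^*$. By Lemma 1 and (5),
$$\int\ell(M-M^*)\,\pi(dM)\ge e^{-K_r-3k^2}\ell(\Delta).$$
By (2) and Markov's inequality, $\int\ell(M-M^*)e^{n\Pi g(M-M^*)}\pi(dM)\le2/\varepsilon$ with probability at least $1-\varepsilon/2$. On this event, Jensen's inequality gives
$$n\,\rho[\Pi g]\le K_r+3k^2-\log\ell(\Delta)+\log(2/\varepsilon).$$

Put $c_+=\alpha(1+\alpha)/2$. Since $\|\Delta\|_\infty\le2L$,
$$\log\mathbb E\,\ell(\Delta)^{-1}=n\log\Pi e^{c_+\Delta^2}\le nc_+e^{4c_+L^2}\|\Delta\|_\Pi^2.$$
With probability at least $1-\varepsilon/2$, the quantity $-\log\ell(\Delta)$ is at most the right-hand side plus $\log(2/\varepsilon)$.

Lastly, $g(t)\ge g(\psi(t))\ge c_0e^{-9c_0L^2}\psi(t)^2$. The theorem follows from $4c_++9c_0\le7\alpha$ and $k^2=nv$. ∎

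The proof of Theorem 2 needs a much sharper lower bound on $Z$ than (5). It will come from the next lemma.

**Lemma 3.** *Let $\nu$ be a probability on $\mathbb R^n$ with $\iint e^{2y\cdot y'}d\nu(y)\,d\nu(y')\le e^\Gamma$, where $\Gamma\ge1$. Put $\zeta(z)=\int e^{z\cdot y-|y|^2/2}d\nu(y)$. For $s>0$, we have $\log\zeta(\mathcal E)\ge-C(\Gamma+s)$ with probability at least $1-e^{-s}$.*

*Proof.* We have $\mathbb E\zeta=1$ and $\mathbb E\zeta^2=\iint e^{y\cdot y'}\le e^{\Gamma/2}$. By the Paley–Zygmund inequality, $\mathbb P(\zeta\ge1/2)\ge e^{-\Gamma/2}/4$.

The gradient $\nabla\log\zeta$ is the mean of $y$ under the tilted measure. Jensen's inequality for two independent copies therefore gives $\mathbb E[\zeta^2e^{|\nabla\log\zeta|^2}]\le e^\Gamma$. Hence the set
$$\mathcal S=\{\zeta\ge1/2,\ |\nabla\log\zeta|^2\le6\Gamma\}$$
has probability at least $e^{-\Gamma/2}/4-4e^{-5\Gamma}\ge e^{-3\Gamma}$.

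By Gaussian concentration, $\operatorname{dist}(\mathcal E,\mathcal S)\le\sqrt{6\Gamma}+\sqrt{2s}$ with probability at least $1-e^{-s}$. Since $\log\zeta$ is convex, $\log\zeta(\mathcal E)\ge-\log2-\sqrt{6\Gamma}\,\operatorname{dist}(\mathcal E,\mathcal S)$. ∎

#### Proof of Theorem 2

Let $c_*$ be a sufficiently small constant. If $k<1$ or $Bv>c_*$, the result follows from Theorem 1. Assume therefore that $k\ge1$ and $Bv\le c_*$. Put
$$b=\frac n{mp},\quad \bar b=(1+\mu)b,\quad V=\frac{10v}{c_0},\quad\theta=\frac{100\,mk}{c_0\,n},\quad\Lambda=1+nBv^2+\frac{\mu^2k^3}m .$$
Note that $n\Pi_{ij}\le\bar b$. Direct substitution gives
$$(\bar b\theta)^2\le\frac{\bar b^2p\theta^2}m\le CBv,\qquad\frac{(1+\mu)n\theta^2}{m^2}\le CBv .\tag{6}$$
These quantities can be made as small as needed through $c_*$. With $s=\log(5/\varepsilon)$, our goal is to show that $n\,\mathrm{Err}_{\rm mean}\le C(K_r+\Lambda+s)$.

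**Step 1: splitting and tilting the prior.** Let $\min(\Sigma,t)$ denote $\Sigma$ with its eigenvalues capped at $t$. Put $S=\min(\Sigma,t)$, where $t$ is the largest number in $[0,\theta]$ for which this matrix has trace at most $mV$.

Given $\Sigma$, let $U$ and $W$ be independent, with i.i.d. columns $\mathcal N(0,\Sigma-S)$ and $\mathcal N(0,S)$ respectively. Let $\mathbf P$ be the joint law of $(\Sigma,U,W)$, so that $U+W\sim\pi$. Define
$$\mathcal A=\mathbf P\big[e^{-c_0b\|W\|_F^2}\big],\qquad d\mathbf Q=\mathcal A^{-1}e^{-c_0b\|W\|_F^2}\,d\mathbf P .$$

The tilt multiplies the density of $\Sigma$ by $\det(I+2c_0bS)^{-p/2}/\mathcal A$, which depends only on the eigenvalues. So under $\mathbf Q$ the eigenvector matrix $O$ may still be taken Haar on $SO(m)$ and independent of the eigenvalues. Given $\Sigma$, the matrices $U$ and $W$ remain independent. The columns of $W$ are i.i.d. $\mathcal N(0,\tilde S)$, where
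$$\tilde S=S(I+2c_0bS)^{-1},\qquad\|\tilde S\|_{\rm op}\le\theta,\qquad\operatorname{tr}\tilde S\le mV .$$
Averaging over $O$ gives $E_O\tilde S\preceq VI$ and $E_O\tilde S_{ii}^2\le3V^2$. Consequently,
$$\mathbf Q[W_{ij}^2]\le V,\qquad\mathbf Q[W_{ij}^4]\le9V^2.\tag{7}$$

**Step 2: $\mathbf Q(U=0)\ge1/2$.** Lemma 2 and the Donsker–Varadhan inequality give
$$\mathcal A\ge\mathbf P[e^{-c_0bp\operatorname{tr}\Sigma}]\ge e^{-6c_0k^2-3k^2/2}\ge e^{-3k^2}.$$
Let $F=\operatorname{tr}\min(\Sigma,\theta)/m$. If $F>V$, then $\operatorname{tr}S=mV$. Since $2c_0b\theta\le1$, we then have $\det(I+2c_0bS)^{-p/2}\le e^{-c_0nV/2}=e^{-5k^2}$. Hence $\mathbf Q(F>V)\le e^{-2}$.

On $\{F\le V\}$ we have $S=\min(\Sigma,\theta)$. There, $U=0$ unless some eigenvalue of $\Xi$ is below $x_*=\tau^2/\theta$. We bound the probability of this by moving that eigenvalue into $[2x_*,3x_*]$. Note that $mV/\theta=k/10$, and that $x_*\le k/10$ because $k\le m$.

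Let $x_1,\dots,x_m$ be the unordered eigenvalues of $\Xi$. As a function of $x_1$, $F$ is nonincreasing, and it is constant on $(0,x_*]$. Fix $x_2,\dots,x_m$ such that this constant value is at most $V$. The conditional density of $x_1$ under $\mathbf Q$ is then proportional to
$$f(x)=x^{1/2}e^{-x/2}\big(1+2c_0b\min(\tau^2/x,\theta)\big)^{-p/2}\prod_{j\ge2}|x-x_j| .$$
Put $P_*=x_*^{3/2}\prod_{j\ge2}\max(x_j,x_*)$. Then
$$\int_0^{x_*}f\le P_*(1+2c_0b\theta)^{-p/2}.$$

For $x$ uniform on $[2x_*,3x_*]$, we have
$$E\log\frac{|x-x_j|}{\max(x_j,x_*)}\ge-24\min\Big(1,\frac{x_*}{x_j}\Big).$$
Indeed, the left side is at least $\log(1-3x_*/x_j)$ when $x_j\ge6x_*$, and at least $-1-\log12$ otherwise. Moreover, $\sum_j\min(1,x_*/x_j)=mF/\theta\le k/10$. Jensen's inequality now gives
$$\int_{2x_*}^{3x_*}f\ge P_*(1+c_0b\theta)^{-p/2}e^{-3k}.$$
Also,
$$\Big(\frac{1+2c_0b\theta}{1+c_0b\theta}\Big)^{p/2}\ge e^{c_0pb\theta/4}=e^{25k}.$$
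Therefore
$$\mathbf Q(F\le V,\ x_1<x_*)\le e^{-22k}\,\mathbf Q(F\le V,\ 2x_*\le x_1\le3x_*).$$
On $\{F\le V\}$, at most $3k/10$ eigenvalues lie in $[2x_*,3x_*]$. Summing over the $m$ eigenvalues gives $\mathbf Q(U\ne0)\le e^{-2}+ke^{-22k}\le1/2$.

**Step 3: exponential moments under $\mathbf Q$.** Put $\chi(w)=\min(w^2,w^4)$ and
$$H=n\,\Pi\min(1,U^2),\qquad R=n\,\Pi\chi(W),\qquad J=n\|W\|_\Pi^2-b\|W\|_F^2 .$$
Primes will denote a second copy. We claim that, for each fixed real $t$ and $c_*$ small enough,
$$\mathbf Q[e^{tR}],\quad\mathbf Q[e^{tJ}],\quad\mathbf Q^{\otimes2}[e^{tn\langle W,W'\rangle}]\ \le\ e^{C_t\Lambda}.\tag{8}$$
Only finitely many values of $t$, depending on $\alpha$, will be used. In each case we integrate first over the Gaussian variables and then over $O$. All the required smallness conditions follow from (6).

*The term $R$.* We may assume $t>0$. The function $\sqrt\chi$ is 2-Lipschitz. Given $\Sigma$, $\sqrt R$ is thus a $2\sqrt{\bar b\theta}$-Lipschitz function of a standard Gaussian matrix. Also $\mathbf Q[R\mid\Sigma]\le3f_1(O)^2$, where
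$$f_1(O)^2=n\sum_{ij}\Pi_{ij}\tilde S_{ii}^2.$$
The function $f_1$ is $2\theta\sqrt{(1+\mu)n/m}$-Lipschitz, and $E_Of_1^2\le3nV^2$. Apply (3) twice.

*The term $J$.* Let $N_j$ be the diagonal matrix with entries $n\Pi_{ij}$, $i\le m$, and let $T_j=N_j-bI$. Then $\|T_j\|_{\rm op}\le\mu b$ and $J=\sum_jW_{\cdot j}^\top T_jW_{\cdot j}$. Since $-\frac12\log(1-2x)\le x+2x^2$ for $|x|\le1/4$,
$$\log\mathbf Q[e^{tJ}\mid\Sigma]\le t\operatorname{tr}\Big(\tilde S\sum_jT_j\Big)+2t^2\mu^2b^2p\,\theta mV .$$
The last term is at most $Ct^2\mu^2k^3/p$. The trace has mean zero over $O$, because $\operatorname{tr}\sum_jT_j=0$. It is $2\mu bp\sqrt{\theta mV}$-Lipschitz in $O$, so its variance proxy is at most $C\mu^2k^3/m$.

*The overlap.* Let $A_j=\tilde S^{1/2}N_j\tilde S'^{1/2}$, so that $\|A_j\|_{\rm op}\le\bar b\theta$. Given $\Sigma$ and $\Sigma'$, the expectation equals
$$\prod_j\det(I-t^2A_jA_j^\top)^{-1/2}\le e^{t^2f_2(O)^2},\qquad f_2(O)^2=\sum_j\|A_j\|_F^2 .$$
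The function $f_2$ is $\bar b\theta\sqrt p$-Lipschitz, and $E_Of_2^2\le\bar b^2pmV^2\le nBV^2$. Applying (3) completes the proof of (8).

We shall also use the following Gaussian bound, valid for any matrix $\xi$ that is fixed given $(\Sigma,U)$:
$$\mathbf Q\big[e^{-2n\langle\xi,W\rangle}\mid\Sigma,U\big]\le\exp\big(2\bar b\theta\,n\|\xi\|_\Pi^2\big).\tag{9}$$

**Step 4: one draw and two draws.** Let $q$ be a fixed positive semidefinite quadratic form on $\mathbb R$ or $\mathbb R^2$, and let $G=1-e^{-q}$. The function $G$ is even, its derivatives of every order are bounded, and its Hessian at 0 is that of $q$. Hence
$$|\nabla G(u)|\le C\min(1,|u|),\qquad\|\nabla^2G(z)-\nabla^2G(0)\|\le C\min(1,|z|^2).$$
Taylor's formula at $u$ then gives, for any $\eta>0$,
$$G(u+w)\ge G(u)+\nabla G(u)\cdot w+q(w)-\eta\min(1,|u|^2)-C_\eta\,\chi(|w|).\tag{10}$$
Here we used $\min(1,|u|^2)|w|^2\le\eta'\min(1,|u|^2)+\chi(|w|)/\eta'$, valid for $0<\eta'\le1$.

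*One draw.* Take $G=g$ and $\eta=c_1:=c_0/6$, so that $g(u)\ge3c_1\min(1,u^2)$. By (2) and (10),
$$\mathbb E\,\ell(U+W)\le\exp\big(-c_0b\|W\|_F^2-c_0J-n\langle g'(U),W\rangle-2c_1H+CR\big).$$
It follows that
$$\mathbb E\,\mathbf P\big[\ell(U+W)\,e^{c_1H+R}\big]\le\mathcal A\,\mathbf Q\big[e^{-n\langle g'(U),W\rangle-c_1H}\cdot e^{-c_0J+CR}\big]\le\mathcal A\,e^{C\Lambda}.\tag{11}$$
The last step is the Cauchy–Schwarz inequality. The first factor has second moment at most 1, by (9), (6) and $n\|g'(U)\|_\Pi^2\le CH$. The second factor is controlled by (8) and Hölder's inequality.

*Two draws.* Take $q(t,t')=c_0t^2+c_0t'^2-\alpha^2tt'$. This form is positive semidefinite because $\alpha\le1/2$. As in (2),
$$\mathbb E[\ell(D)\ell(D')]\le e^{-n\Pi G(D,D')}.$$
Apply (10) with $\eta=1$ and discard $G(u)\ge0$. Use also $\chi(|(w,w')|)\le4\chi(w)+4\chi(w')$. Then $\log\mathbb E[\ell(U+W)\ell(U'+W')]$ is at most
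$$-c_0b\big(\|W\|_F^2+\|W'\|_F^2\big)-c_0(J+J')+\alpha^2n\langle W,W'\rangle-n\langle\xi,W\rangle-n\langle\xi',W'\rangle+H+H'+C(R+R').$$
Here $(\xi,\xi')=\nabla G(U,U')$ entrywise, so $n\|\xi\|_\Pi^2+n\|\xi'\|_\Pi^2\le C(H+H')$.

Put $\Psi=n\langle W,W'\rangle-2(H+H')$. The argument used for (11), now with first factor $e^{-n\langle\xi,W\rangle-n\langle\xi',W'\rangle-H-H'}$, gives
$$\mathbb E\,\mathbf P^{\otimes2}\big[\ell(U+W)\,\ell(U'+W')\,e^{\Psi}\big]\le\mathcal A^2e^{C\Lambda}.\tag{12}$$

**Step 5: the normalizing constant.** We show that, with probability at least $1-3e^{-s}$,
$$Z\ge\mathcal A\,e^{-C(\Lambda+s)}.\tag{13}$$
This will cancel the factor $\mathcal A$ in (11) and (12), which carries the cost $k^2$.

Let $\phi(X)=\mathbf Q\big[\,|\sum_iW_{X_i}^2-n\|W\|_\Pi^2|\,\big]$. By (7), $\mathbb E\phi\le3V\sqrt n$, and changing one $X_i$ changes $\phi$ by at most $2V$. McDiarmid's inequality gives $\phi(X)\le C(\Lambda+s)$ with probability at least $1-e^{-s}$.

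Moreover, $\mathbf Q[J_+]\le C\Lambda$ by (8), and $\mathbf Q[\sum_i\chi(W_{X_i})]\le9nV^2$ for every $X$ by (7). Take $\Gamma=C(\Lambda+s)$ with $C$ large. By Step 2 and Markov's inequality, the set
$$\mathcal G=\Big\{U=0,\quad\sum_iW_{X_i}^2\le b\|W\|_F^2+\Gamma,\quad\sum_i\chi(W_{X_i})\le\Gamma\Big\}$$
then has $\mathbf Q(\mathcal G)\ge1/4$.

Let $\nu$ be the law of $y=\alpha(W_{X_i})_{i\le n}$ under $\mathbf Q(\cdot\mid\mathcal G)$. It does not depend on the noise. Since $\ell(W)=e^{-c_0\sum_iW_{X_i}^2}\,e^{\mathcal E\cdot y-|y|^2/2}$,
$$Z\ge\mathcal A\,\mathbf Q\big[e^{c_0b\|W\|_F^2}\,\ell(W)\,\mathbf 1_{\mathcal G}\big]\ge\tfrac14\,\mathcal A\,e^{-c_0\Gamma}\,\zeta(\mathcal E).$$

It remains to check the hypothesis of Lemma 3. For $z=ww'$ we have $\min(z^2,|z|)\le\chi(w)+\chi(w')$. Hence
$$z\le\min(z,1)+\chi(w)+\chi(w'),\qquad e^{\min(z,1)}\le1+z+\chi(w)+\chi(w').$$
The second inequality and (8) give
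$$\mathbb E\,\mathbf Q^{\otimes2}\Big[\exp\sum_i\min(W_{X_i}W'_{X_i},1)\Big]\le\mathbf Q^{\otimes2}\big[e^{n\langle W,W'\rangle+R+R'}\big]\le e^{C\Lambda}.$$
By Markov's inequality and the first inequality, outside a further event of probability $e^{-s}$,
$$\iint e^{y\cdot y'/\alpha^2}\,d\nu\,d\nu\le16\,e^{2\Gamma+C\Lambda+s}.$$
Since $2\alpha^2\le1$, Jensen's inequality gives the same bound for $\iint e^{2y\cdot y'}d\nu\,d\nu$. Lemma 3, applied conditionally on $X$, proves (13).

**Step 6: conclusion.** Extend $\rho$ to $(\Sigma,U,W)$ by $d\tilde\rho=\frac{d\rho}{d\pi}(U+W)\,d\mathbf P$. Apply Markov's inequality to (11) and (12), and combine the results with (4) and (13). With probability at least $1-5e^{-s}=1-\varepsilon$,
$$\tilde\rho\big[e^{c_1H+R}\big]\le e^{2K_r+C(\Lambda+s)},\qquad\tilde\rho^{\otimes2}\big[e^\Psi\big]\le e^{4K_r+C(\Lambda+s)}.$$
Now $\tilde\rho^{\otimes2}[\Psi]=n\|\tilde\rho[W]\|_\Pi^2-4\tilde\rho[H]$. Jensen's inequality therefore gives
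$$\tilde\rho[H+R]+n\|\tilde\rho[W]\|_\Pi^2\le C(K_r+\Lambda+s).$$

In each entry,
$$|\psi(u+w)-w|\le\min(|u|,4L)+|w|\mathbf 1_{|w|>L},$$
and the square of the right side is at most $C(\min(1,u^2)+\chi(w))$. Since $\hat M-M^*=\tilde\rho[\psi(U+W)]$,
$$n\,\mathrm{Err}_{\rm mean}\le2n\|\tilde\rho[W]\|_\Pi^2+C\,\tilde\rho[H+R]\le C(K_r+\Lambda+s).$$
Dividing by $n$ and using $k^3=n\tau^2$ gives the theorem. ∎

#### Proof of Theorem 3

We use a theorem of Szarek (1991), recalled in Wei (2016). For $1\le l\le N/2$, the $l$-th smallest singular value of an $N\times N$ standard Gaussian matrix is at most $Cl/\sqrt N$ with probability at least $1-Ce^{-cl^2}$, where the constants are absolute.

**Step 1: a small-ball bound for the prior.** All constants in this step are absolute. Let $j\ge k$ be an integer with $j+2\le(m+2)/2$.

The matrix $\Xi$ is the Gram matrix of an $m\times(m+2)$ Gaussian matrix. Add two rows, and apply interlacing and Szarek's theorem. Except with probability $Ce^{-cj^2}$, we obtain
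$$\Sigma\succeq\frac{hm}j\,P,\qquad h=\frac{\tau^2}{C'j}\le v,$$
where $C'\ge1$ and $P$ is the projection onto the top $j$ eigenvectors of $\Sigma$.

The function $f_3(O)=(\sum_i\min(P_{ii},j/m))^{1/2}$ is 1-Lipschitz and at most $\sqrt j$. We have $EP_{ii}=j/m$ and $EP_{ii}^2\le3(j/m)^2$. The Paley–Zygmund inequality gives $Ef_3^2\ge j/24$, and so $Ef_3\ge\sqrt j/24$. By concentration, $f_3\ge\sqrt j/48$ except with probability $e^{-cmj}$.

Fix a $\Sigma$ with both properties. We may write the matrix generated by (1) as $D=D'+\sqrt{hm/j}\,PG_0$, where $G_0$ is standard Gaussian and independent of $D'$. Condition on $D'$, and put
$$f_4(G_0)=\Big(\sum_{il}\min(D_{il}^2,h)\Big)^{1/2}.$$
This function is $\sqrt{hm/j}$-Lipschitz and at most $\sqrt{mph}$. Any Gaussian variable $z$ satisfies $E\min(z^2,h)\ge c\min(\operatorname{Var}z,h)$. Hence
$$Ef_4^2\ge cp\,\frac{hm}j\,f_3^2\ge c'mph.$$
As before, $f_4^2>c_2\,mph$ except with probability $e^{-cpj}$. For uniform $\Pi$, we conclude that
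$$\pi\big(\Pi\min(D^2,h)\le c_2h\big)\le Ce^{-cj^2}.\tag{14}$$

**Step 2: posterior draws.** Let $\mathcal B$ be the set of $D$ for which
$$\Pi\min(D^2,h)\le c_2h\qquad\text{or}\qquad\sum_i\min(D_{X_i}^2,h)\le c_2nh/2.$$
By (14) and Chernoff's bound, $\mathbb E\,\pi(\mathcal B)\le Ce^{-cj^2}+e^{-c_2n/8}$.

Take $j=\lceil C_1k\rceil$ with $C_1$ large, which is allowed when $k/m$ is small. Then $h\ge cv$. Since $n=k^2/v$ and $v$ is small, we get $\mathbb E\,\pi(\mathcal B)\le2e^{-7k^2}$. Now use (4), (5), $K_r\le k^2$ and $\mathbb E[\ell(D)\mid X]\le1$:
$$\mathbb E\,\rho(\mathcal B)\le e^{5k^2}\,\mathbb E\,\pi(\mathcal B)\le2e^{-2}.$$
For $v\le L^2$ we have $\psi(t)^2\ge\min(t^2,h)$. Therefore
$$\mathbb E\,\mathrm{Err}_{\rm draw}\ge cv,\qquad\mathbb E\sum_i\rho\big[\psi(D)_{X_i}^2\big]\ge cnv.\tag{15}$$

**Step 3: the posterior mean.** Let $\hat\Delta=\hat M-M^*=\rho[\psi(D)]$ and $\mathcal R=\mathbb E\,\mathrm{Err}_{\rm mean}$. Both $\psi(t)$ and $t-\psi(t)$ are nondecreasing, so
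$$\frac{\partial\hat\Delta_{X_i}}{\partial\mathcal E_i}=\alpha\operatorname{Cov}_\rho\big(\psi(D)_{X_i},D_{X_i}\big)\ge\alpha\operatorname{Var}_\rho\big(\psi(D)_{X_i}\big).$$
Gaussian integration by parts and (15) give
$$cnv\le\mathbb E\sum_i\hat\Delta_{X_i}^2+\frac1\alpha\,\mathbb E\sum_i\mathcal E_i\hat\Delta_{X_i}.$$

For a position $e$, let $n_e$ be the number of observations at $e$, and let $z_e$ be the sum of their noise variables. With $b=n/(mp)$, the right side equals
$$n\mathcal R+\mathbb E\sum_e(n_e-b)\hat\Delta_e^2+\frac1\alpha\,\mathbb E\sum_ez_e\hat\Delta_e .$$
We have $\mathbb E\sum_e(n_e-b)^2\le n$, $\mathbb E\sum_ez_e^2=n$ and $|\hat\Delta_e|\le3L$. By the Cauchy–Schwarz inequality,
$$cnv\le n\mathcal R+(3L+1/\alpha)\sqrt{n\,mp\,\mathcal R}.$$
Thus $\mathcal R\ge c\min(v,bv^2)=c\,bv^2$, because $bv=k^2/(mp)\le1$. This proves (a).

**Step 4: sampling from a block.** By (1), deleting columns from $M\sim\pi$ gives the same prior in the smaller dimensions, with the same $\tau$. The family of priors is closed under transposition, so the same is true for rows.

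Let $c$ be the constant obtained in (a), and let $\Pi$ be uniform on an $m'\times m'$ block, with $m'=\lceil k/c\rceil\le m$. The posterior of this block is the posterior of the $m'\times m'$ problem. In that problem $k$ and $v$ are unchanged, and $K_r$ is no larger. Part (a) gives
$$\mathbb E\,\mathrm{Err}_{\rm mean}\ge c\,\frac{nv^2}{m'^2}=c\,\frac{k^2}{m'^2}\,v\ge\frac{c^3}4\,v .$$
Decreasing $c$ proves (b). ∎
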